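# Faster randomized algorithms for maximum benefit postman tours and traveling salesman circuits on graphs of small width

Claude

*Autonomous unpublished manuscript*

**Abstract** The Maximum Benefit Chinese Postman Problem (MBCPP) asks for a most profitable closed walk when successive traversals of an edge have different net benefits. Consider an undirected graph with $n$ vertices and integer benefits of absolute value at most $W$. Given a path decomposition of width $k$, we solve the MBCPP by a Monte Carlo algorithm in time $(3+\sqrt2)^k(nW)^{O(1)}$. Under the randomized Strong Exponential Time Hypothesis this base is optimal, even for the Rural Postman Problem with costs 1 and 2. Given a *tree* decomposition of width $k$, we find a best tour without repeated vertices by a Monte Carlo algorithm in time $3.999^k(nW)^{O(1)}$. This improves the base 4, known since 2011, for the undirected Hamiltonian cycle problem and for the Traveling Salesman Problem with polynomially bounded integer costs.

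**Keywords** Maximum benefit Chinese postman problem · Rural postman problem · Traveling salesman problem · Pathwidth · Treewidth · Asymptotic rank

**Mathematics Subject Classification** 90C27 · 90C39 · 68Q25

## 1 Introduction

This paper asks how fast the undirected Maximum Benefit Chinese Postman Problem (MBCPP) can be solved exactly on a network with small separators. An instance consists of a connected graph $G=(V,E)$, a depot, and a net benefit for each successive traversal of each edge. A solution is a closed walk through the depot, and its total net benefit is to be maximized. The Rural Postman Problem (RPP) and its prize-collecting version [2] are special cases. We also study the variant in which the walk must be a circuit, that is, it may not repeat a vertex. This variant contains the Traveling Salesman Problem (TSP).

The MBCPP originates in the work of Malandraki and Daskin [17] on directed networks. It models services such as snow removal, where a street may be skipped or treated several times. Pearn and Wang [18] gave a heuristic for undirected graphs. Corberán, Plana, Rodríguez-Chía and Sanchis [9] proved that two traversals and two net benefits per edge are enough, and built a polyhedral study and a branch-and-cut algorithm on this reduction. Our starting point is to apply the same reduction to the vertices of a separator: each of them needs to carry only zero, one or two strands of the walk.

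Dynamic programming for closed walks on narrow networks goes back to Ratliff and Rosenthal [19] and to Cornuéjols, Fonlupt and Naddef [10]. Cambazard and Catusse [7] obtained the base 7 for grids with $k$ rows. For general graphs of treewidth $k$, the Cut&Count method of Cygan et al. [13], introduced in 2011, solves the Hamiltonian cycle problem and the unweighted graphical TSP in randomized time $4^kn^{O(1)}$. A routine adaptation, with one more state for unvisited vertices, gives the base 5 for the MBCPP. Deterministic algorithms for the TSP with arbitrary costs have larger bases [5].

Cygan, Kratsch and Nederlof [12] lowered the base for Hamiltonian cycles to $2+\sqrt2$ on *path* decompositions, and proved it optimal under the Strong Exponential Time Hypothesis (SETH). Their method does not speed up the join nodes of a tree decomposition, and the right base for treewidth has remained open (see, e.g., [6]). Björklund, Kaski, Koana and Nederlof [4] related such questions to asymptotic tensor rank, which leads to improvements conditional on Strassen's asymptotic rank conjecture. We know of no earlier unconditional base below 4.

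We prove three results. Throughout, a decomposition of width $k$ is part of the input, benefits are integers of absolute value at most $W$, and the algorithms are randomized.

- On path decompositions, the MBCPP can be solved in time $(3+\sqrt2)^k(nW)^{O(1)}$. The base drops to $2+\sqrt2$ if every vertex must be visited (Theorem 1).
- Under SETH for randomized algorithms, the base $3+\sqrt2$ cannot be lowered, even for the RPP with costs in $\{1,2\}$ (Theorem 2).
- On tree decompositions, a maximum benefit circuit can be found in time $3.999^k(nW)^{O(1)}$. This covers the undirected TSP, Hamiltonian cycles and longest cycles (Theorem 3).

Both algorithms rest on two parity identities for perfect matchings, which belong to the theory of [12]. The key observation for Theorem 3 is that these identities can be applied separately to blocks of nine separator vertices. This shrinks the tables while keeping the join a Kronecker power of one fixed tensor. A speedup theorem of Coppersmith and Winograd [8] and Strassen [21], in the quantitative form of Alman and Li [1], then converts the saving in space into a saving in time.

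Section 2 fixes the notation and Sect. 3 proves the identities. Section 4 treats path decompositions and Sect. 5 treats tree decompositions. Section 6 discusses what remains open.

## 2 Problem formulation

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and depot $1$. By [9, Theorem 1], we may assume that each edge $e$ has two net benefits, $b_e^{odd}$ for its first traversal and $b_e^{even}$ for its second, and is traversed at most twice. We take these to be integers of absolute value at most $W$, where $W\ge1$.

A *tour* is a vector $m\in\{0,1,2\}^E$ such that, in the multigraph with $m_e$ copies of each edge $e$, all degrees are even and all edges lie in the component of the depot. The tour *visits* the vertices of that component. Its benefit is
$$b(m)=\sum_{e:\,m_e\ge1}b_e^{odd}+\sum_{e:\,m_e=2}b_e^{even}.$$
We also allow a set $V_R\subseteq V$ of *required vertices*, which the tour must visit.

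Given nonnegative integer costs $c_e$, the choice $b_e^{odd}=b_e^{even}=-c_e$ gives the Steiner TSP, and the graphical TSP when $V_R=V$. The RPP asks for a cheapest closed walk traversing a set of required edges. It is obtained by adding $2c(E)+1$ to $b_e^{odd}$ on each required edge and placing the depot at an end of one of them.

In the *maximum benefit circuit problem*, each edge has one integer benefit $b_e$ with $|b_e|\le W$. We seek a simple cycle that contains $V_R$ and has maximum total benefit, if such a cycle exists.

We use the standard notions of path and tree decomposition [11]. By SETH [15] we mean the following statement: for every $\eta>0$ there is a $q$ such that no bounded-error randomized algorithm decides $q$-SAT on $\nu$ variables in time $(2-\eta)^\nu$ times a polynomial in the input size.

Both algorithms evaluate generating polynomials. Such a polynomial has one term for each member of a family of feasible solutions. The term is $\zeta^{\text{benefit}}$ times a monomial in auxiliary variables $\xi$, and these monomials are distinct and of degree at most $n+5|E|$.

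We substitute independent uniformly random values for the $\xi$ from a field $\mathbb F$ of characteristic two, of polynomial size and with at least $3(n+5|E|)$ elements. Every exponent of $\zeta$ that survives is the benefit of a feasible solution. By the Schwartz–Zippel lemma [20], the optimal one survives with probability at least $2/3$. Repetition reduces the error, and a solution is recovered in the usual way by setting variables to zero, one edge at a time.

All computations take place in the ring $R=\mathbb F[\zeta,\zeta^{-1}]$. The exponents that occur are $O(W|E|)$ in absolute value, so one ring operation takes time $(nW)^{O(1)}$.

## 3 Matchings in characteristic two

For a finite set $P$ of even size, let $\mathcal M(P)$ be the set of formal $R$-linear combinations of perfect matchings of $P$. If $P\neq\emptyset$ and $M,N$ are such matchings, put $\langle M,N\rangle=1$ when $M\cup N$ is a single cycle, and $\langle M,N\rangle=0$ otherwise. A pair common to $M$ and $N$ counts as a cycle of length two. Extend this form bilinearly, and write $f\equiv g$ when $\langle f,N\rangle=\langle g,N\rangle$ for all $N$.

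We use two linear operations.

- $\operatorname{add}_{pq}$ adjoins two new points $p,q$, matched to each other.
- $\operatorname{link}_{pq}$ deletes the points $p,q$ and matches their partners. It sends a matching that contains the pair $pq$ to zero.

For $P\ne\emptyset$, $f\in\mathcal M(P)$ and $g\in\mathcal M(P\cup\{p,q\})$, suppressing $p$ and $q$ shows that
$$\langle \operatorname{add}_{pq}f,\,g\rangle=\langle f,\,\operatorname{link}_{pq}g\rangle. \tag{1}$$
Hence both operations preserve $\equiv$ as long as the point sets involved are nonempty. We write $e_{pq}=\operatorname{add}_{pq}\operatorname{link}_{pq}$.

**Lemma 1** *Let $Q\subseteq P$ and let $N'$ be a perfect matching of $P\setminus Q$. Suppose that either*

*(a) $|Q|=4$ and $N_1,N_2,N_3$ are the three perfect matchings of $Q$, or*

*(b) $|Q|=6$ and $N_1,N_2,N_3$ are perfect matchings that partition the edges of a $K_{3,3}$ on $Q$.*

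*Then $(N'\cup N_1)+(N'\cup N_2)+(N'\cup N_3)\equiv0$.*

*Proof* Let $M$ be a perfect matching of $P$. If $M\cup N'$ contains a cycle, all three products with $M$ vanish. Otherwise $M\cup N'$ consists of paths with ends in $Q$. Contracting them, we may assume $P=Q$.

On four or six points, two perfect matchings form a single cycle exactly when they are disjoint. So it suffices to show that $M$ meets an odd number of the $N_i$. In case (a) it meets exactly one.

In case (b), $M$ has one or three edges in the $K_{3,3}$. If it has one, it meets exactly one $N_i$. If it has three, identify both sides with $\mathbb Z_3$ so that the $N_i$ are the translations. Then $M$ is either a translation, which meets one $N_i$, or a reflection, which meets all three. □

**Lemma 2** *For distinct $i,j,l\in P$ and every $f\in\mathcal M(P)$,*
$$f\equiv e_{ij}e_{jl}f+e_{jl}e_{ij}f. \tag{2}$$

*Proof* We may assume that $f$ is a matching. If it contains $ij$ or $jl$, then one term on the right is $f$ and the other is zero.

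If it contains $il$ and $jq$, the two terms replace these pairs by $\{ij,lq\}$ and $\{jl,iq\}$. Lemma 1(a) applies.

Otherwise $f$ contains $ip,jq,lr$ for three further points $p,q,r$. The two terms replace these pairs by $\{ij,lp,qr\}$ and $\{jl,ir,pq\}$. Lemma 1(b) applies with sides $\{i,l,q\}$ and $\{j,p,r\}$. □

Now order $P$ as $1,\dots,2h$. For $S\subseteq\{1,\dots,h-1\}$, let $N_S$ contain the pairs $\{2j,2j+1\}$ with $j\in S$, and pair the remaining points consecutively. These are the basis matchings of [12]. The *fingerprint* of $f$ is the list of the $2^{h-1}$ values $\langle f,N_S\rangle$.

**Lemma 3** *From the fingerprint of $f$, one can compute with $O(h^22^h)$ ring operations its fingerprint for any other order, the fingerprint of $\operatorname{add}_{pq}f$ and, if $h\ge2$, that of $\operatorname{link}_{pq}f$.*

*Proof* Let $s_i$ exchange the points $i$ and $i+1$, and put $e_i=e_{i,i+1}$. Every matching $N$ satisfies $s_iN\equiv N+e_iN$. This is trivial if $\{i,i+1\}\in N$, and is Lemma 1(a) otherwise.

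From the definition, $e_{2j}N_S$ equals $N_{S\cup\{j\}}$ if $j\notin S$, and is zero otherwise. We claim that
$$e_{2j-1}N_S\equiv\sum_{i\in S\cap\{j-1,j\}}N_{S\setminus\{i\}}.$$
If the sum has at most one term, the two sides are equal. Otherwise, let $pq$ be the pair of $N_S$ with $p<2j-2$ and $q>2j+1$. Relabel $p,2j-2,2j-1,2j,2j+1,q$ as $1,\dots,6$. The three matchings in the claim agree elsewhere, and on these points they are
$$\{16,25,34\},\qquad\{12,36,45\},\qquad\{14,23,56\}.$$
The claim follows from Lemma 1(b).

Thus, after an adjacent transposition, each new entry is a sum of at most three old entries. Any order is reached by $O(h^2)$ such transpositions.

For the other two operations we may therefore assume that $p,q$ are the last two points. By (1), entry $S$ of $\operatorname{link}_{pq}f$ is entry $S$ of $f$. Likewise, entry $S$ of $\operatorname{add}_{pq}f$ is entry $S\setminus\{h\}$ of $f$ if $h\in S$, and is zero otherwise. □

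## 4 The MBCPP on path decompositions

### 4.1 The algorithm

Add the depot to every bag. The decomposition then gives a sequence of events in which every vertex is introduced once and later forgotten once. Every edge is processed once, while both its ends are active. The depot is introduced first and forgotten last, and at most $k+2$ vertices are active at any time.

Call $(U,m)$ *admissible* if $V_R\cup\{1\}\subseteq U\subseteq V$, the vector $m\in\{0,1,2\}^E$ uses only edges inside $U$, and all degrees are even. From such a pair we build a multigraph $H(U,m)$, replacing each $v\in U$ of degree $d$ by a chain of nodes $v^0,\dots,v^{d+1}$.

- The nodes $v^i$ and $v^{i+1}$ are joined by two labeled parallel edges if $i$ is even, and by one edge if $i$ is odd.
- The $i$th edge copy at $v$, in the order of the events, is attached to $v^i$.

The two end nodes of a chain have degree two, and all its other nodes have degree four. A *transition system* $\pi$ pairs up the edges at each node, and so partitions the edges of $H(U,m)$ into closed trails. By Euler's theorem, some $\pi$ gives a single trail if and only if $H(U,m)$ is connected. This happens exactly when $m$ is a tour whose set of visited vertices is $U$.

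Take a variable $\xi$ for each of the following decisions: putting a vertex in $U$, giving an edge a certain multiplicity, and choosing one of the three pairings at a given end of a given edge copy. Let $\mathcal Z$ be the sum, over all admissible $(U,m)$ and all $\pi$ with a single trail, of $\zeta^{b(m)}$ times the variables of the decisions made. This is a generating polynomial as in Sect. 2.

**Theorem 1** *Given a path decomposition of width $k$, the MBCPP with required vertices and integer net benefits of absolute value at most $W$ can be solved by a Monte Carlo algorithm in time $(3+\sqrt2)^k(nW)^{O(1)}$. If all vertices are required, the time is $(2+\sqrt2)^k(nW)^{O(1)}$.*

*Proof* We evaluate $\mathcal Z$ by following the events. Split the node $1^0$ into two permanent ends $\alpha$ and $\beta$. A single closed trail then becomes a trail from $\alpha$ to $\beta$, with no closed trail besides it.

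Between events, the part of $H(U,m)$ built so far has $d_v\in\{0,1,2\}$ loose chain edges at each active vertex $v$. Here $d_v=0$ means $v\notin U$. For $v\in U$, we have $d_v=1$ if the current degree of $v$ is odd, and $d_v=2$ if it is even. Let $P_d$ consist of $\alpha$, $\beta$ and the loose ends.

A sequence of decisions that has closed no trail induces a perfect matching of $P_d$. Let $f_d\in\mathcal M(P_d)$ be the sum of these matchings over all such sequences leading to $d$, each multiplied by its variables and its power of $\zeta$. Initially, $\alpha$ and $\beta$ are matched to the two loose ends of the depot. The events act as follows.

1. *Introducing $v$.* Either add a pair of loose ends at $v$ or, if $v\notin V_R$, set $d_v=0$.
2. *Processing $e=uv$.* Choose $m_e$, which must be zero if $d_ud_v=0$. For each copy, add a pair of temporary ends, one for $u$ and one for $v$. The new node of $u$ has $d_u+1$ old ends and $3-d_u$ new ends. Choose one of the three pairings of these four ends. A pair of old ends is linked, a pair of new ends is added, and a mixed pair renames an end. Do the same at $v$.
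3. *Forgetting $v$.* Discard the states with $d_v=1$. If $d_v=2$, link the two ends.

Each decision is multiplied by its weight, and contributions to the same state are summed. A link gives zero exactly when it closes a trail. Hence, after the last event, only the pair $\alpha\beta$ remains, and its coefficient is $\mathcal Z$.

We store only the fingerprint of each $f_d$. For a given $d$, an event involves a bounded number of additions, links and renamings. Lemma 3 applies to all of them, because $\alpha$ and $\beta$ are always present. The total number of stored entries is
$$\sum_d2^{|P_d|/2-1}\le\prod_{v\text{ active}}\ \sum_{d_v}2^{d_v/2}.$$
The factor of a vertex is at most $1+\sqrt2+2$, and is $\sqrt2+2$ if the vertex is required. □

### 4.2 A matching lower bound

We encode groups of Boolean variables by states of a separator, following the general scheme of [16].

Fix a root vertex and $\ell$ ordered vertices, called *hubs*. A *pattern* selects an even number of hubs and pairs them consecutively. It gives each pair a sign in $\{-1,1\}$, and each remaining hub a sign in $\{-1,0,1\}$. The number of patterns is
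$$\sum_j\binom{\ell}{2j}2^j3^{\ell-2j}=\frac{(3+\sqrt2)^\ell+(3-\sqrt2)^\ell}{2}.$$
The sum of the signs takes at most $2\ell+1$ values. So there is a family $\mathcal P$ of patterns, all with the same sum, whose size is a power of two satisfying
$$|\mathcal P|=2^\gamma\ge\frac{(3+\sqrt2)^\ell}{8\ell+4}. \tag{3}$$

A pattern $p$ defines a multigraph $\Gamma(p)$ on the hubs and the root, with the following edges.

| | Sign $+1$ | Sign $0$ | Sign $-1$ |
|---|---|---|---|
| Pair $uv$ | one edge from each of $u,v$ to the root | (does not occur) | the edge $uv$ |
| Single hub $v$ | two edges from $v$ to the root | no edge | a loop at $v$ |

Let $\bar p$ be $p$ with all signs reversed. Call a multigraph *good* if all its degrees are even and all its edges lie in the component of the root.

**Lemma 4** *For $p,p'\in\mathcal P$, the multigraph $\Gamma(p)+\Gamma(\bar p')$ is good if and only if $p=p'$.*

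*Proof* The degrees are even exactly when $p$ and $p'$ select the same hubs, and then they have the same pairs. Consider a pair or single hub with signs $\sigma$ in $p$ and $\sigma'$ in $p'$. Its edges lie in the component of the root exactly when $\sigma=1$, or $\sigma'=-1$, or $\sigma=\sigma'=0$. This is equivalent to $\sigma\ge\sigma'$. The two patterns have the same sum of signs, so all these inequalities hold exactly when $p=p'$. □

**Theorem 2** *Assume SETH and let $1\le c<3+\sqrt2$. No bounded-error randomized algorithm solves the RPP with costs in $\{1,2\}$ in time $c^kn^{O(1)}$, given a path decomposition of width $k$. Consequently, none solves the MBCPP in time $c^k(nW)^{O(1)}$.*

*Proof* By (3), we can fix $\ell$ so that $c^\ell<2^\gamma$. Consider a $q$-SAT formula with $\nu$ variables and an ordered list of nonempty clauses. Divide the variables into $\lceil\nu/\gamma\rceil$ groups of size $\gamma$, padding the last group. Identify the assignments of each group with the patterns in $\mathcal P$.

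*Options.* For each group, and each two successive clauses among those that mention it, create a new set of $\ell$ hubs. This set is *outgoing* for the earlier clause and *incoming* for the later one. There is one common root.

An *option* of a clause is an assignment of the groups it mentions that satisfies it. If the option gives a group the pattern $p$, it places $\Gamma(p)$ on the outgoing set of that group and $\Gamma(\bar p)$ on the incoming set, where these sets exist. Different hub sets interact only through the root. By Lemma 4, the formula is satisfiable if and only if one option per clause can be chosen so that the union of their multigraphs is good.

*The RPP instance.* All vertices created from now on are called *tied*. The required edges will form a perfect matching of the tied vertices.

A *track* from $s$ to $t$, where $s=t$ is allowed, is a path of non-required edges whose inner vertices are tied and come in consecutive quadruples. To *couple* two tracks, give them new quadruples $u_1,\dots,u_4$ and $v_1,\dots,v_4$, and add the four required edges $u_iv_i$. This is the exclusive-or gadget of [14].

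For each clause, create a required edge $ww'$ and a non-required edge from $w'$ to the root. For each option $o$ of the clause, create

- a track $S_o$ from $w$ to the root;
- a track from $s$ to $t$ for each edge $st$ in the multigraph of $o$;
- a track $A_o$ from the root to itself, coupled with each of the other tracks of $o$.

Delete isolated hubs. The cost of an edge is its number of tied ends, which is 1 or 2.

*Correctness.* The cost of a closed walk is the sum of the degrees of the tied vertices. Hence a feasible walk costs at least twice the number of tied vertices. Call it *tight* if equality holds, that is, if every tied vertex has degree two.

A tight walk does not double a required edge, since that edge would then be a whole component. So each tied vertex has exactly one non-required edge in the walk. It follows that every track is either *on*, using exactly its first, third, …, last edges, or *off*, using exactly the others.

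If two coupled tracks were both on, the cycle $u_2u_3v_3v_2$ would be a component. If both were off, the cycle $u_1u_2v_2v_1$ would be one. So exactly one is on. If it is the first, the eight vertices are traversed in the order $u_1v_1v_2u_2u_3v_3v_4u_4$.

The degree of $w$ forces exactly one track $S_o$ of each clause to be on. For that option, $A_o$ is off and all edge tracks are on. For every other option, $A_o$ is on and all edge tracks are off. Suppressing the tied vertices therefore leaves the union of the chosen multigraphs, together with loops at the root. This union must be good.

Conversely, any choice of options with a good union gives a tight walk by the same rules. So a tight walk exists if and only if the formula is satisfiable.

*Width.* Make one bag per clause. It contains the root, the tied vertices of the clause, and every hub set whose two clauses enclose this clause, ends included. Each group contributes at most one hub set, except that the at most $q$ groups mentioned by the clause may contribute two. The number of tied vertices per clause depends only on $q$ and $\ell$.

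The instance thus has polynomial size and width $\ell\nu/\gamma+O_{q,\ell}(1)$. The assumed algorithm would decide $q$-SAT with base $c^{\ell/\gamma}<2$ for every $q$, contradicting SETH. □

*Note 1* The same bound holds for the Steiner TSP. Subdivide each required edge by a new tied vertex, require all tied vertices, and define the costs as before. A tight walk cannot double an edge between two tied vertices, so it uses both halves of each subdivided edge. The base $2+\sqrt2$ in Theorem 1 is also optimal under SETH. This follows from [12], because a graph with $n\ge3$ vertices has a spanning closed walk of length $n$ exactly when it is Hamiltonian.

## 5 Circuits on tree decompositions

Fingerprints are small, but it is not known how to combine two of them quickly at a join node. We therefore begin with tables of size about $4^k$, for which the join is a product in an algebra, and compress them block by block.

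### 5.1 The basic recursion

We try each edge $st$ as an edge of the circuit, delete it, and look for a best $s$–$t$ path through $V_R$. Give each remaining edge the weight $w_e=\xi_e\zeta^{b_e}$. Let $\mathcal Z_{st}$ be the sum over these paths of the product of their edge weights. This is a generating polynomial as in Sect. 2.

Add $s$ and $t$ to all bags, and pass to a nice tree decomposition with edge-introducing nodes [11], whose root and leaves have bag $\{s,t\}$. Working down from the root, color the vertices with $9\kappa$ colors so that the vertices of each bag have distinct colors. Any $\kappa$ with $9\kappa\ge k+3$ will do. We identify the vertices of a bag with their colors.

Let $\mathcal A$ be the commutative $R$-algebra with generators $\lambda_i,\mu_i$ for each color $i$, subject to $\lambda_i^2=\mu_i^2=0$. Put
$$\tau_i=\lambda_i\mu_i,\qquad \omega_{ij}=\lambda_i\mu_j+\mu_i\lambda_j .$$
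In characteristic two, for distinct $i,j,l$,
$$\tau_i^2=\tau_i\omega_{ij}=\omega_{ij}^2=0,\qquad \omega_{ij}\omega_{jl}=\tau_j\omega_{il}. \tag{4}$$
For disjoint sets of colors $D,T$ and a perfect matching $M$ of $T$, define
$$\psi(D,M)=\prod_{i\in D}\tau_i\prod_{ij\in M}\omega_{ij},$$
and extend $\psi(D,\cdot)$ linearly to $\mathcal M(T)$.

By (4), multiplying two such elements amounts to superposing two systems of paths, with ends in $T$ and inner vertices in $D$. The product is zero if a degree exceeds two or a cycle appears. In particular, the elements $\psi(D,M)$ span a subalgebra $\mathcal S$, which is generated by the $\tau_i$ and the $\omega_{ij}$.

Every element of $\mathcal A$ is a unique combination of $1,\lambda_i,\mu_i,\tau_i$ with coefficients not involving color $i$. Let $\rho_i^0$ and $\rho_i^2$ extract the coefficients of $1$ and of $\tau_i$. For each node $a$ of the decomposition, with children $a'$ and possibly $a''$, define $F_a\in\mathcal S$ as follows.

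| Node $a$ | $F_a$ |
|---|---|
| Leaf | $1$ |
| Introduces a vertex | $F_{a'}$ |
| Introduces the edge $e=uv$ | $(1+w_e\omega_{uv})F_{a'}$ |
| Forgets $v\in V_R$ | $\rho_v^2F_{a'}$ |
| Forgets $v\notin V_R$ | $(\rho_v^0+\rho_v^2)F_{a'}$ |
| Join | $F_{a'}F_{a''}$ |

Consider the sets of edges introduced in the subtree of $a$ that form vertex-disjoint paths, and in which every forgotten vertex has degree two, or possibly degree zero if it is not required. By induction and (4), $F_a$ is the sum over these sets of their weight times $\psi(D,M)$. Here $D$ is the set of bag vertices of degree two, and $M$ pairs the ends of the paths. At the root, the coefficient of the monomial $\lambda_s\mu_t$ is therefore $\mathcal Z_{st}$.

Let $\mathcal N\subseteq\mathcal S$ be spanned by the elements $\psi(D,f)$ with $f\in\mathcal M(T)$, $T\ne\emptyset$ and $f\equiv0$. The next lemma shows that errors in $\mathcal N$ never affect the answer.

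**Lemma 5** *$\mathcal N$ is an ideal of $\mathcal S$. The maps $\rho_i^0$ and $\rho_i^2$ preserve both $\mathcal S$ and $\mathcal N$. The coefficient of $\lambda_s\mu_t$ vanishes on $\mathcal N$.*

*Proof* Let $f\in\mathcal M(T)$ with $f\equiv0$. If $|T|=2$, then $f=0$. This proves the last assertion, since only $D=\emptyset$ and $T=\{s,t\}$ can contribute to that monomial. From now on assume $|T|\ge4$.

Multiplying $\psi(D,f)$ by $\tau_i$ gives zero or $\psi(D\cup\{i\},f)$. Multiplying it by $\omega_{ij}$ gives zero if $i$ or $j$ lies in $D$. Otherwise, by (4), it gives

- $\psi(D,\operatorname{add}_{ij}f)$ if $i,j\notin T$;
- $\psi(D\cup\{i\},f')$ if $i\in T$ and $j\notin T$, where $f'$ is $f$ with $i$ renamed $j$, and symmetrically;
- $\psi(D\cup\{i,j\},\operatorname{link}_{ij}f)$ if $i,j\in T$.

By (1), all these lie in $\mathcal N$.

Finally, for arbitrary $f$, each of $\rho_i^0,\rho_i^2$ sends $\psi(D,f)$ to zero or to $\psi(D\setminus\{i\},f)$. □

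### 5.2 Compression of a block

Divide the colors into $\kappa$ blocks of nine. Let $\mathcal A_0$ be the algebra of one block, defined over $\mathbb F_2$. It has dimension $4^9=262144$, and $\mathcal A=R\otimes\mathcal A_0^{\otimes\kappa}$.

**Lemma 6** *There is a linear map $\Pi:\mathcal A_0\to\mathcal A_0$ of rank at most $n_0=107104$ such that $\Pi^{\otimes\kappa}F\in F+\mathcal N$ for every $F\in\mathcal S$.*

*Proof* For a set $J$ of colors, let $L_J$ be spanned by the $2^{|J|}$ monomials that contain exactly one of $\lambda_i,\mu_i$ for each $i\in J$, and no other generator. For $i,j\in J$ define
$$\operatorname{Add}_{ij}:L_{J\setminus\{i,j\}}\to L_J,\quad F\mapsto\omega_{ij}F,$$
$$\operatorname{Link}_{ij}:L_J\to L_{J\setminus\{i,j\}},\quad F\mapsto\rho_i^2\rho_j^2(\omega_{ij}F).$$
These maps act only on the tensor factors of colors $i$ and $j$. By (4), they correspond under $\psi$ to $\operatorname{add}_{ij}$ and $\operatorname{link}_{ij}$. Put $E_{ij}=\operatorname{Add}_{ij}\operatorname{Link}_{ij}$.

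We define $\Pi_J:L_J\to L_J$ recursively. It is the identity if $|J|\le2$. Otherwise let $i,j,l$ be the first three colors of $J$, and put
$$\Pi_J=\operatorname{Add}_{ij}\,\Pi_{J\setminus\{i,j\}}\operatorname{Link}_{ij}E_{jl}+\operatorname{Add}_{jl}\,\Pi_{J\setminus\{j,l\}}\operatorname{Link}_{jl}E_{ij}.$$

Suppose that $J\subseteq T$ and $f\in\mathcal M(T)$. We claim that applying $\Pi_J$ to the factors in $J$ sends $\psi(D,f)$ to some $\psi(D,f')$ with $f'\equiv f$. This is trivial for $|J|\le2$. For larger $J$, the two inner maps preserve equivalence classes by induction, and so do the additions that follow them, because the point sets are nonempty. Hence $f'\equiv e_{ij}e_{jl}f+e_{jl}e_{ij}f$, and the claim follows from Lemma 2.

The rank bound for $\Pi_J$ doubles when $|J|$ increases by two. For $|J|=0,1,\dots,9$ this gives the bounds
$$(r_0,\dots,r_9)=(1,2,4,4,8,8,16,16,32,32).$$

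The space $\mathcal A_0$ is the direct sum of the spaces $\big(\prod_{i\in D}\tau_i\big)L_J$ over disjoint subsets $D,J$ of the block. Let $\Pi$ act as $\Pi_J$ on each summand. Its rank is at most
$$\begin{aligned}\sum_{j=0}^9\binom9j2^{9-j}r_j&=512+4608+18432+21504+32256\\&\quad+16128+10752+2304+576+32=107104.\end{aligned}$$
By the claim, applying $\Pi$ to one block changes an element of $\mathcal S$ by an element of $\mathcal N$. Applying it to the blocks one after another proves the lemma. □

Factor $\Pi=\Delta C$, with $C:\mathcal A_0\to\mathbb F_2^{n_0}$ and $\Delta:\mathbb F_2^{n_0}\to\mathcal A_0$. The *compressed product* of a block is the bilinear map
$$\Phi(g,g')=C(\Delta g\cdot\Delta g'). \tag{5}$$

### 5.3 Fast joins

We identify a bilinear map with a tensor, that is, a trilinear form. Its *rank* is the least number of products of three linear forms that sum to it. Its *asymptotic rank* is $\lim_j\operatorname{rank}(\Phi^{\otimes j})^{1/j}$.

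A tensor $\Psi$ *degenerates* to $\Phi$ if linear substitutions in its three sets of variables, with coefficients rational in $\varepsilon$, turn it into $\Phi+O(\varepsilon)$. The *border rank* of $\Phi$ is at most $r$ if $\sum_{i=1}^rX_iY_iZ_i$ degenerates to $\Phi$.

We use the following results of Strassen [21]; see also [1, Theorem 4.1 and Propositions 4.1–4.2]. Over any field there is a family of nonnegative real functions $\varphi$ on tensors with these properties.

1. Each $\varphi$ is additive on direct sums, does not increase under degeneration, and takes the value $r$ on $\sum_{i=1}^rX_iY_iZ_i$.
2. The asymptotic rank of $\Phi$ is $\max_\varphi\varphi(\Phi)$.
3. Each $\varphi$ has exponents $\theta_1,\theta_2,\theta_3\in[0,1]$ with $\theta_1+\theta_2+\theta_3\ge2$ such that, for all $p\ge1$, its values on $X_0\sum_{i=1}^pY_iZ_i$, $Y_0\sum_{i=1}^pX_iZ_i$ and $Z_0\sum_{i=1}^pX_iY_i$ are $p^{\theta_1}$, $p^{\theta_2}$ and $p^{\theta_3}$.

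The next lemma is a form of the one-slice speedup of [1, 8, 21]. It is not new, and we prove it for completeness.

**Lemma 7** *If an $N\times N\times N$ tensor $\Phi$ has border rank at most $r$, where $r\ge2N$, then its asymptotic rank is at most $r-(r-N)^{2/3}+N^{2/3}$.*

*Proof* Let $K$ be the field of rational functions in $\varepsilon$. There are linear forms over $K$ with
$$\sum_{i=1}^r\alpha_i(x)\beta_i(y)\gamma_i(z)=\Phi(x,y,z)+O(\varepsilon).$$
The bilinear form $\sum_{i\le r}\alpha_i(x)\beta_i(y)$ has rank at most $N$. So we can append $N$ further pairs of forms to obtain linear maps $\alpha,\beta:K^N\to K^{r+N}$ with $\alpha(x)\cdot\beta(y)=0$ identically.

The dot product restricted to $(\operatorname{im}\beta)^\perp\times(\operatorname{im}\alpha)^\perp$ has rank at least $(r+N)-2N=r-N$. Choose linear maps $\alpha'$ and $\beta'$ from $K^{r-N}$ into these two spaces, respectively, with $\alpha'(x')\cdot\beta'(y')=x'\cdot y'$.

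Now start from the direct sum
$$\sum_{i=1}^rX_iY_iZ_i+Z_0\sum_{i=r+1}^{r+N}X_iY_i$$
and substitute
$$X=\alpha(x)+\delta\alpha'(x'),\qquad Y=\beta(y)+\delta\beta'(y'),$$
$$Z_i=\gamma_i(z)+\delta^{-2}z'\quad(1\le i\le r),\qquad Z_0=\delta^{-2}z'.$$
Since $X\cdot Y=\delta^2\,x'\cdot y'$, the result is
$$\sum_{i=1}^rX_iY_i\gamma_i(z)+z'\,(x'\cdot y').$$
Take for $\delta$ a sufficiently high power of $\varepsilon$. The result is then $\Phi(x,y,z)+z'(x'\cdot y')+O(\varepsilon)$.

By properties 1 and 3, every $\varphi$ satisfies
$$\varphi(\Phi)+(r-N)^{\theta_3}\le r+N^{\theta_3}.$$
Permuting the three sets of variables gives the same inequality for $\theta_1$ and $\theta_2$. One of the three exponents is at least $2/3$. Moreover, $(r-N)^\theta-N^\theta$ is nondecreasing in $\theta\ge0$, because $r-N\ge N\ge1$. Property 2 completes the proof. □

**Lemma 8** *For the map $\Phi$ in (5), the power $\Phi^{\otimes\kappa}$ can be evaluated with $O(3.999^{9\kappa})$ operations in $R$.*

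*Proof* The algebra $\mathcal A_0$ is the tensor product of 18 copies of $\mathbb F_2[\lambda]/(\lambda^2)$. Multiplication in one copy has border rank at most two, because
$$\begin{aligned}&x_0y_0(z_0-\varepsilon^{-1}z_1)+\varepsilon^{-1}(x_0+\varepsilon x_1)(y_0+\varepsilon y_1)z_1\\&\qquad=x_0y_0z_0+(x_0y_1+x_1y_0)z_1+O(\varepsilon).\end{aligned}$$
The tensor $\Phi$ arises from multiplication in $\mathcal A_0$ by linear substitutions. So its border rank is at most $r=2^{18}=262144$.

Apply Lemma 7 with $N=n_0=107104$. We have $r-N=155040>53.7^3$ and $N<47.5^3$. The asymptotic rank of $\Phi$ is therefore less than
$$262144-53.7^2+47.5^2<261517<4^9\Big(1-\frac9{4000}\Big)\le3.999^9 .$$

Hence there is a fixed $j$ such that $\Phi^{\otimes j}$ has rank at most $3.999^{9j}$ over $\mathbb F_2$. A corresponding decomposition is a finite object independent of the input, and it remains valid over $R$. Applying it recursively evaluates $\Phi^{\otimes jh}$ with $t(h)$ operations, where
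$$t(h)\le3.999^{9j}\,t(h-1)+O(n_0^{jh}).$$
Since $n_0<3.999^9$, we get $t(h)=O(3.999^{9jh})$. Padding $\kappa$ to a multiple of $j$ costs a constant factor. □

### 5.4 The algorithm

**Theorem 3** *Given an undirected graph with a tree decomposition of width $k$, the maximum benefit circuit problem with integer benefits of absolute value at most $W$ can be solved by a Monte Carlo algorithm in time $3.999^k(nW)^{O(1)}$. In particular, given such a decomposition, the Hamiltonian cycle problem, the longest cycle problem and the minimum-cost Hamiltonian cycle problem (TSP) with polynomially bounded integer costs can be solved in randomized time $3.999^kn^{O(1)}$.*

*Proof* Take $\kappa=\lceil(k+3)/9\rceil$. For each node $a$ we compute a vector $g_a$ with $n_0^\kappa$ entries in $R$ such that
$$\Delta^{\otimes\kappa}g_a\in F_a+\mathcal N. \tag{6}$$
The uncompressed vectors are never formed. There are three cases.

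1. At a leaf, put $g_a=(C1)^{\otimes\kappa}$.
2. At a node with one child, where $F_a=\Lambda F_{a'}$ for the linear map $\Lambda$ of Sect. 5.1, put $g_a=C^{\otimes\kappa}\Lambda\,\Delta^{\otimes\kappa}g_{a'}$.
3. At a join, put $g_a=\Phi^{\otimes\kappa}(g_{a'},g_{a''})=C^{\otimes\kappa}\big(\Delta^{\otimes\kappa}g_{a'}\cdot\Delta^{\otimes\kappa}g_{a''}\big)$.

In each case $g_a=C^{\otimes\kappa}F$ for some $F\in F_a+\mathcal N$, by induction and Lemma 5. Then $\Delta^{\otimes\kappa}g_a=\Pi^{\otimes\kappa}F$, and Lemma 6 gives (6).

At the root, Lemma 5 shows that the coefficient of $\lambda_s\mu_t$ in $\Delta^{\otimes\kappa}g_a$ equals $\mathcal Z_{st}$. This coefficient is a single linear form in $g_a$, and takes $O(\kappa n_0^\kappa)$ operations to compute.

In case 2, $\Lambda$ is a sum of at most three maps, each a Kronecker product of maps on the blocks. So $C^{\otimes\kappa}\Lambda\Delta^{\otimes\kappa}$ is a sum of at most three Kronecker products of $n_0\times n_0$ matrices. Applying these one factor at a time takes $O(\kappa n_0^{\kappa+1})$ operations. Case 3 takes $O(3.999^{9\kappa})$ operations by Lemma 8.

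Finally, $n_0<3.999^9$ and $9\kappa\le k+11$. The decomposition has polynomially many nodes, and there are $|E|$ choices of the edge $st$. The stated running time follows. □

## 6 Conclusions

Under SETH, and for polynomially bounded integer benefits, $3+\sqrt2$ is the best possible base for randomized algorithms for the MBCPP and the RPP on path decompositions. Its three summands have a simple meaning. A separator vertex contributes $1$ when the tour avoids it, $\sqrt2$ when it carries one strand, and $2$ when it carries two.

For circuits on tree decompositions, the base 4 is not optimal. The constants hidden in Theorem 3 are very large, so the result concerns complexity and is not a practical alternative to branch-and-cut. We have not tried to optimize the value $3.999$, and the gap down to $2+\sqrt2$ remains open.

Theorem 3 does not cover closed walks that repeat vertices. Whether the unrestricted MBCPP admits a base below 5 on tree decompositions is also open. So is the question whether the bases obtained here can be reached deterministically, or with benefits encoded in binary.
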